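# THE APPROXIMATION THRESHOLD OF THE SHORTEST PATH IMPROVEMENT PROBLEM ON UNIT NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Guan, Wang, He and Sackey proved logarithmic inapproximability for shortest path improvement under the Hamming distance, using networks with unit lengths, unit costs, zero lower bounds and distance bound 2. We ask how the approximability of such networks depends on the distance bound $d$, and on a relaxed bound $D\ge d$ that the algorithm may meet instead. Assuming P $\ne$ NP, we determine the best polynomial-time ratio, up to absolute constant factors, for all fixed integers $1\le d\le D$. On $n$ vertices it is $d\ln n/(D-d+1)$ if $D<2d$, and $1+d/(D-2d+1)$ if $D\ge 2d$. If all pairs have a common source, the first value drops to $\ln n$ and the second is unchanged. In particular, the unrelaxed problem has threshold $\Theta(d\log n)$. For fixed $d\ge 50$, so does contracting the fewest edges of a graph to make its diameter at most $d$.

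**Key words:** *shortest path improvement problem, Hamming distance, edge contraction, inapproximability, bicriteria approximation*

**Mathematics Subject Classification:** *68Q17, 68W25, 90B10*

## 1 Introduction

In the shortest path improvement problem under the Hamming distance (**SPIH**), each edge $e$ of a connected undirected graph $G=(V,E)$ has a length $w(e)$. Paying $c(e)$ allows us to lower it as far as $l(e)$. Given pairs $(f_k,t_k)$ and bounds $d_k$ for $k=1,\dots,r$, we must bring every pair within its bound at least total cost. Throughout, $n=|V|$.

Zhang, Zhang and Qi [15] proved that **SPIH** is strongly NP-hard. Zhang, Guan, Wang, He and Sackey [14] proved that some ratio of order $\log n$ is NP-hard to attain. With general data the problem is much harder. It contains the weighted link addition problem of Dodis and Khanna [5], which for distance bound 3 has no $2^{\log^{1-\varepsilon}n}$-approximation unless NP has quasi-polynomial algorithms. For the closely related pairwise weighted spanner problem, Grigorescu, Kumar and Lin [7] give polynomial ratios.

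The networks constructed in [14] are very special, with $w\equiv c\equiv1$, $l\equiv0$ and $d_k\equiv2$. We call a network with $w\equiv c\equiv 1$ and $l\equiv 0$ a *unit network*. On it, a modified edge may as well get length zero, so a solution is a set $F\subseteq E$. Let $\operatorname{dist}_F(u,v)$ be the least number of edges outside $F$ on a path from $u$ to $v$. This is the distance after $F$ is contracted. We write $\operatorname{dist}$ for $\operatorname{dist}_\emptyset$. With a common bound $d$, the problem becomes

$$\mathrm{OPT}(d)=\min\{\,|F| : F\subseteq E,\ \operatorname{dist}_F(f_k,t_k)\le d\ \text{ for } k=1,\dots,r\,\},\tag{1.1}$$

which we denote by **USPIH**.

Is the logarithm in [14] the true answer for these networks, and what happens when the bound 2 is replaced by $d$? We answer this while also allowing the bound to be exceeded. A *$(d,D)$-algorithm with ratio $\rho$* returns a set $F$ with $|F|\le\rho\,\mathrm{OPT}(d)$ and $\operatorname{dist}_F(f_k,t_k)\le D$ for all $k$.

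**Theorem 1.1.** There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. Fix integers $1\le d\le D$, and define $\Phi$ by the table.

| | $d\le D<2d$ | $D\ge 2d$ |
|---|---|---|
| arbitrary pairs | $\dfrac{d\,\ln n}{D-d+1}$ | $1+\dfrac{d}{D-2d+1}$ |
| common source | $\ln n$ | $1+\dfrac{d}{D-2d+1}$ |

In each case there is a polynomial-time $(d,D)$-algorithm with ratio $\kappa_2\Phi$. Unless P $=$ NP, no such algorithm has ratio $\kappa_1\Phi$ on all sufficiently large networks. If $D-d+1\le d/50$, the lower bound for arbitrary pairs holds even when every pair of vertices is a source-terminal pair.

Thus the bound of [14] has the right order for $d=2$. For larger $d$ the ratio is *multiplied* by $d$, and this loss disappears when there is one source. The algorithm for arbitrary pairs is polynomial even when $d$ and $D$ are part of the input. The ratio $O(\ln n)$ for a common source takes time $n^{O(d)}$.

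The closest algorithmic work is that of Marathe, Ravi and Sundaram [11] on cheap trees that pass within a prescribed distance of every vertex. They obtain ratio $O(\Delta\ln n)$ for maximum distance $\Delta$. When costs equal lengths, they obtain ratio $O(1/\varepsilon)$ with distances stretched by $2+\varepsilon$. By Lemma 3.1 below, a problem of this kind is our common-source case. In the general case a pair shares one distance budget, and its route may use many components of $F$. On unit networks we extend both guarantees to that case and prove them optimal. For a common source and fixed $d$, we remove the factor $\Delta$.

The all-pairs case of (1.1) is the $s$-Club Contraction problem with $s=d$. Golovach et al. [6] proved it NP-hard on chordal graphs for each $s\ge2$. We know of no earlier determination of its approximability.

Section 2 proves the lower bound $d\ln n/(D-d+1)$ for $D$ close to $d$. Section 3 proves the other lower bounds. Section 4 gives the algorithms and completes the proof of Theorem 1.1. Section 5 concludes.

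## 2 Inapproximability of the USPIH Problem

In this section $d$ and $D$ are fixed, $h=D-d+1$, and $d\ge50h$.

### 2.1 A reduction from the Set-Cover and Label-Cover problems

A Set-Cover instance consists of a finite set $U$ and a family $\mathcal S$ of nonempty subsets with union $U$. A *cover* is a subfamily with union $U$.

A Label-Cover instance consists of a bipartite multigraph $\Gamma$, an alphabet $\Sigma$, and a relation on $\Sigma$ for each edge. Its *value* is the largest fraction of edges whose relations can be satisfied by giving one label to each vertex.

We use three known results. The first two are stated in terms of the size $N$ of a 3SAT formula, with $N$ sufficiently large.

**Lemma 2.1** ([13]; see also [4, Corollary 1.5])**.** There are a constant $\gamma>0$ and a polynomial-time map from formulas to Set-Cover instances, each with an integer $\tau\ge1$, such that the following holds. If the formula is satisfiable, some cover has at most $\tau$ sets. Otherwise every cover has more than $\gamma\tau\ln N$ sets.

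**Lemma 2.2** ([4, Corollary 1.4])**.** There is a polynomial-time map from formulas to Label-Cover instances, with alphabets of polynomial size, whose value is $1$ if the formula is satisfiable and at most $(\ln N)^{-3}$ otherwise.

**Lemma 2.3** ([10])**.** If a Set-Cover instance with $p$ elements has a fractional cover of value $z$, the greedy algorithm finds a cover with at most $(1+\ln p)z$ sets.

We apply Lemmas 2.1 and 2.2 to the same formula and combine the two instances. In the resulting network, a pair can be served in two ways. One is to contract two short paths that carry compatible labels. The other is to contract $\Omega(d)$ edges near one of the two ends. For an unsatisfiable formula, Label-Cover makes the first way too expensive, and Set-Cover forces the second to be used a factor $\Omega(\ln N)$ too often. Encoding labels by purchased edges follows [5, 9], and the idea here is to make the two gaps multiply.

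A *site* is a pair $(e,x)$, where $e$ is an edge of $\Gamma$ and $x$ is an end of $e$. Let $W$ be the set of sites. Sites $(e,x)$ and $(e',y)$ are *adjacent* if $x$ and $y$ are adjacent in $\Gamma$. Labels for these two sites are *compatible* if they satisfy the relations of all edges between $x$ and $y$.

Let $L$ be the largest integer at most $d/7$ with the same parity as $d$. Put $\lambda=(d-3L)/2$ and $M=d|W||\mathcal S|$. Since $L>d/7-2$ and $d\ge 50h\ge50$,

$$L\ge \frac d{10}\ge5h,\qquad \frac{L-h}{2}\ge\frac d{25},\qquad \lambda\ge2L.\tag{2.1}$$

We build $G$ in four steps. Every added path has new inner vertices.

(1) For each $\omega\in W$, $S\in\mathcal S$ and $\alpha\in\Sigma$, create a path with $h$ edges. This is the *port* $a=(\omega,S,\alpha)$, with site $\omega$, set $S$ and label $\alpha$. Its ends are $a^-$ and $a^+$.

(2) For each $\omega\in W$, $u\in U$ and $i\in\{1,\dots,M\}$, create an *element vertex* $(\omega,u,i)$ of *index* $i$. For every port $a=(\omega,S,\alpha)$ with $u\in S$, join this vertex to $a^-$ by a path with $L$ edges, called a *leg*.

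(3) Whenever ports $a$ and $a'$ have adjacent sites and compatible labels, join $a^+$ to $a'^+$ by a path with $L$ edges, called a *link*.

(4) Join every two distinct element vertices whose sites are not adjacent by a path with $3L$ edges, called a *bypass*. To each element vertex attach a pendant path with $\lambda$ edges, called its *tail*.

Every pair of vertices of $G$ is a source-terminal pair.

### 2.2 Proof of inapproximability of the USPIH problem

**Lemma 2.4.** If the formula is satisfiable, then $\mathrm{OPT}(d)\le h\tau|W|$.

*Proof.* Take a cover $\mathcal C$ with at most $\tau$ sets and a labeling that satisfies every edge of $\Gamma$. For $\omega=(e,x)$, let $\alpha_\omega$ be the label of $x$. Let $F$ consist of the edges of the ports $(\omega,S,\alpha_\omega)$ with $\omega\in W$ and $S\in\mathcal C$. Then $|F|\le h\tau|W|$.

Any two element vertices $s,t$ have $\operatorname{dist}_F(s,t)\le3L$. If their sites are not adjacent, use the bypass. Otherwise each has a leg to a port contained in $F$, and these two ports are linked.

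Every vertex is within distance $\lambda$ of an element vertex. This is clear on tails. On legs, bypasses, ports and links, the distance is at most $L/2+h+L\le2L\le\lambda$. Hence any two vertices $u,v$ have $\operatorname{dist}_F(u,v)\le 2\lambda+3L=d$. □

Now let $F$ be any edge set with $\operatorname{dist}_F(u,v)\le D$ for all $u,v$.

**Definition 2.5.** A port is *heavy* if one of its legs or links contains at least $d/25$ edges of $F$. It is *active* if the port itself or one of its links contains an edge of $F$. An index is *clean* if no leg, bypass or tail at an element vertex of that index contains an edge of $F$.

**Lemma 2.6.** Suppose a clean index exists. Let $\omega,\omega'$ be adjacent sites and let $u,u'\in U$. Then there are ports $a=(\omega,S,\alpha)$ and $a'=(\omega',S',\alpha')$, with $u\in S$ and $u'\in S'$, for which at least one of the following holds.

(a) One of $a,a'$ is heavy.

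(b) Both are active, and $\alpha,\alpha'$ are compatible.

*Proof.* Let $i$ be clean, and put $s=(\omega,u,i)$ and $t=(\omega',u',i)$. The free ends of their tails are joined by a simple path with at most $D$ edges outside $F$. Removing the two tails leaves a path $P$ from $s$ to $t$ with at most $D-2\lambda=3L+h-1$ edges outside $F$. Inner vertices of ports, legs, links and bypasses have degree two, so $P$ is a concatenation of whole pieces of these kinds.

The first and last pieces of $P$ are legs or bypasses, and they avoid $F$. They are distinct, since no leg or bypass joins $s$ to $t$. If either were a bypass, together they would have at least $4L>3L+h-1$ edges. So both are legs, leading to ports $a$ and $a'$ of the stated form. The rest of $P$ is a path $Q$ from $a^-$ to $a'^-$ with at most $L+h-1$ edges outside $F$.

The first piece of $Q$ that is not a port is a leg or link of $a$. The last such piece is a leg or link of $a'$.

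**Case 1: these pieces are distinct.** They have $2L$ edges, of which more than $L-h$ lie in $F$. By (2.1), (a) holds.

**Case 2: they coincide.** The piece is then a link between $a$ and $a'$, so the labels are compatible. The path $Q$ consists of $a$, this link and $a'$. It has $L+2h$ edges, of which at least $h+1$ lie in $F$. These cannot all lie in $a'$, so $a$ is active. By symmetry $a'$ is active, and (b) holds. □

**Lemma 2.7.** If the formula is unsatisfiable and $N$ is large enough in terms of $d$, then $\mathrm{OPT}(D)>d\theta|W|/800$, where $\theta=\gamma\tau\ln N$.

*Proof.* Suppose $F$ as above has $|F|\le d\theta|W|/800$. Since $\mathcal S$ is a cover, $\theta<|\mathcal S|$, and so $2|F|<M$. An edge of $F$ spoils at most two indices, so a clean index exists.

Each leg or link meets at most two ports. Hence there are at most $50|F|/d\le\theta|W|/16$ heavy ports and at most $2|F|\le d\theta|W|/400$ active ports. Call a site *good* if it has at most $\theta/2$ heavy ports and at most $d\theta/50$ active ports. Each condition fails for at most $|W|/8$ sites. Since $|W|$ is twice the number of edges of $\Gamma$, at least half of those edges have both of their sites good.

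Put $g=d(1+\ln|U|)$. We claim that each good site $\omega$ has an element $u_\omega$ that lies in the set of no heavy port at $\omega$, and in the sets of at most $g$ active ports at $\omega$.

Suppose not, and give weight $1/g$ to each active port at $\omega$. This fractionally covers all elements missed by the sets of the heavy ports at $\omega$. By Lemma 2.3, those elements can be covered with at most
$$(1+\ln|U|)\,\frac{d\theta}{50g}=\frac{\theta}{50}$$
sets. Adding the sets of the heavy ports gives a cover of $U$ with fewer than $\theta$ sets, contrary to Lemma 2.1. This proves the claim.

Let $\Lambda(\omega)$ be the set of labels of the active ports at $\omega$ whose sets contain $u_\omega$. Then $|\Lambda(\omega)|\le g$. For adjacent good sites $\omega,\omega'$, apply Lemma 2.6 to $u_\omega$ and $u_{\omega'}$. Their choice excludes (a), so $\Lambda(\omega)$ and $\Lambda(\omega')$ contain a compatible pair.

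For each vertex $x$ of $\Gamma$ that has a good site, fix one such site $\omega_x$. Independently label $x$ with a uniformly random member of $\Lambda(\omega_x)$, using an arbitrary label if there is no good site or the list is empty. An edge with both sites good is satisfied with probability at least $1/g^2$. The value is therefore at least $1/(2g^2)$. Since $g=O(d\ln N)$, this exceeds $(\ln N)^{-3}$ for large $N$, contrary to Lemma 2.2. □

**Theorem 2.8.** There is an absolute constant $\kappa>0$ such that the following holds for all fixed $d\le D$ with $D-d+1\le d/50$. Unless P $=$ NP, no polynomial-time $(d,D)$-algorithm has ratio $\kappa d\ln n/(D-d+1)$ on large networks, even when all pairs of vertices are source-terminal pairs.

*Proof.* An algorithm with ratio $\rho$ returns at most $\rho h\tau|W|$ edges for a satisfiable formula, by Lemma 2.4. For an unsatisfiable one it returns more than $\gamma d\tau|W|\ln N/800$ edges, by Lemma 2.7. So it decides 3SAT if $\rho\le\gamma d\ln N/(800h)$. The size of $G$ is bounded by a fixed polynomial in $N$ and $d$. For $N\ge d$ we thus have $\ln n\le C\ln N$ with $C$ absolute, and we take $\kappa=\gamma/(800C)$. □

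## 3 Inapproximability with a Common Source

Algorithm A of [14] moves modifications onto the edges at the central vertex of its network. The same kind of exchange works in every unit network with a common source.

**Lemma 3.1.** For every vertex $o$ and every $F\subseteq E$, there is a tree $K$ containing $o$, with at most $|F|$ edges, such that $\operatorname{dist}(v,K)\le\operatorname{dist}_F(o,v)$ for all $v$.

*Proof.* Take a shortest path tree for $\operatorname{dist}_F$ rooted at $o$, and discard the edges of $F$ outside it. While some $e\in F$ has its parent edge $e'$ outside $F$, replace $e$ by $e'$. Every root path through $e$ also uses $e'$, so no root path gets longer. The total depth of the edges in $F$ decreases, so the process stops. At that point $F$ is the edge set of a subtree containing $o$. □

Assume that either $D=2d-1$, or $D\ge2d$ and $D-2d+1\le d/3$. Put
$$\sigma=\max\{1,\,D-2d+1\},\qquad q=\lfloor d/\sigma\rfloor .$$
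Let $(U,\mathcal S)$ be a Set-Cover instance with optimum $\tau^*$. If $D\ge 2d$, we require that each element lie in at most $q$ sets. We construct a network in three steps.

(1) Create a source $o$. For each $S\in\mathcal S$, attach to $o$ a path with $3d$ edges, the *spine* of $S$. Its vertices have positions $0,\dots,3d$, with $o$ at position $0$. For $j=1,\dots,q$, the vertex at position $2d+j\sigma$ is the *slot* $(S,j)$.

(2) For $u\in U$ and $j=1,\dots,q$, create an element vertex $(u,j)$. For every $S\ni u$, join it to the slot $(S,j)$ by a leg with $d$ edges.

(3) Pair $o$ with each element vertex.

**Lemma 3.2.** In this network, $d\tau^*/12\le\mathrm{OPT}(D)\le\mathrm{OPT}(d)\le3d\tau^*$.

*Proof.* The spines of a minimum cover give the last inequality, and the middle one is trivial. For the first, let $F$ meet the bound $D$ and take $K$ from Lemma 3.1. Let $Y$ be the set of slots within distance $D-d$ of $K$. Our assumptions give $0\le D-d<3d/2$.

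Fix an element vertex $(u,j)$. The slots $(S,j)$ with $S\ni u$ separate it from $o$. If $K$ contains one of them, that slot is in $Y$. Otherwise $K$ avoids all legs of $(u,j)$. A shortest path from $(u,j)$ to $K$ then reaches one of these slots after $d$ edges, and that slot is in $Y$. So for each $j$ the sets $S$ with $(S,j)\in Y$ form a cover, and

$$|Y|\ge q\tau^*.\tag{3.1}$$

We now bound $|Y|$ from above. Call a spine *entered* if $K$ contains one of its vertices at position at least $d/2$. The path in $K$ from that vertex to $o$ begins with at least $d/2$ edges of this spine and its legs. These edge sets are disjoint for different spines. Hence at most $2|F|/d$ spines are entered, and they carry at most $2q|F|/d$ slots.

Let $y\in Y$ lie on a spine that is not entered. Along the spine, $y$ is more than $3d/2$ away from $K$. A shortest path from $y$ to $K$ therefore leaves the spine by a leg, at some slot $y'$. Charge $y$ to this leg.

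Since $y'\notin K$, the intersection of $K$ with the leg is either empty or a subpath starting at its element vertex. Let $p\ge0$ be the number of edges of $K$ on the leg. The path from $y$ uses at least $d-p$ edges of the leg, so

$$\text{the positions of } y \text{ and } y' \text{ differ by at most } p+D-2d.\tag{3.2}$$

The numbers $p$ sum to at most $|F|$ over all legs.

**Case 1: $D=2d-1$.** Here $\sigma=1$ and $q=d$. By (3.2), a leg is charged at most $2p$ times. Thus $|Y|\le 2q|F|/d+2|F|=4q|F|/d$.

**Case 2: $D\ge2d$.** By (3.2), a leg is charged at most $1+2(p+\sigma-1)/\sigma\le3+2p/\sigma$ times.

The element vertex $v$ of a charged leg either belongs to $K$ or lies on the path from $y$ to $K$. In both cases $\operatorname{dist}(v,K)\le D-2d<d/2$. Since $K$ is connected and contains $o$, it has at least $d/2$ edges on the legs of $v$. So there are at most $2|F|/d$ such vertices $v$, each with at most $q$ legs. Using $1/\sigma\le2q/d$, we get
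$$|Y|\le\frac{2q|F|}{d}+\frac{6q|F|}{d}+\frac{2|F|}{\sigma}\le\frac{12q|F|}{d}.$$

In both cases (3.1) gives $|F|\ge d\tau^*/12$. □

**Theorem 3.3.** There is an absolute constant $\kappa'>0$ such that the following holds for all fixed $1\le d\le D$, unless P $=$ NP. On large networks with a common source, no polynomial-time $(d,D)$-algorithm has ratio

(i) $\kappa'\ln n$, if $D<2d$;

(ii) $\frac1{144}\bigl(1+\frac{d}{D-2d+1}\bigr)$, if $D\ge2d$.

*Proof.* Whenever Lemma 3.2 applies, an algorithm with ratio $\rho$ estimates $\tau^*$ within a factor $36\rho$.

(i) A $(d,D)$-algorithm is also a $(d,2d-1)$-algorithm, so we may take $D=2d-1$. Apply the construction to the instances of Lemma 2.1. For $N\ge d$ we have $\ln n=O(\ln N)$ with an absolute constant, which gives the claim.

(ii) Let $\sigma=D-2d+1$. First suppose $\sigma\le d/3$, so that $q\ge3$. Dinur, Guruswami, Khot and Regev [3] proved that, for fixed $q\ge3$ and $\varepsilon>0$, it is NP-hard to approximate $\tau^*$ within $q-1-\varepsilon$ when each element lies in exactly $q$ sets. In particular the factor $q/2$ is NP-hard, which excludes $\rho\le q/72$. Since $1+d/\sigma\le2q$, the claim follows.

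If $\sigma>d/3$, the stated ratio is a constant below $1$. It fails on a long path whose ends form the only pair, because there $\mathrm{OPT}(D)/\mathrm{OPT}(d)\to1$. □

## 4 Approximation Algorithms for the USPIH Problem

In this section the pairs may have different integer bounds $0\le d_k\le d$, and $\mathrm{OPT}$ denotes the corresponding optimum. Let $B(v,i)=\{u:\operatorname{dist}(v,u)\le i\}$, so that $B(v,-1)=\emptyset$. For $x\in\mathbb R^V$ and $A\subseteq V$, write $x(A)=\sum_{v\in A}x_v$.

The first algorithm chooses the vertices at which routes enter and leave the contracted network, and then connects them. Splitting a distance budget at a median of an LP solution (Step 3) is an idea used in [2]. Selecting disjoint balls (Step 4) comes from center problems [8, 12].

**Algorithm I**

**Input:** A unit network, pairs $(f_k,t_k)$ with bounds $d_k\le d$, an integer $b\ge0$, and $\mu\in\{1,2\}$.

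**Step 1:** Put $D_k=d_k+b$ and discard all pairs with $\operatorname{dist}(f_k,t_k)\le D_k$. If none remains, output $\emptyset$.

**Step 2:** Find $x\ge0$ minimizing $x(V)$ subject to
$$x\bigl(B(f_k,i)\cup B(t_k,D_k-1-i)\bigr)\ge1\tag{4.1}$$
for every remaining $k$ and every $i=-1,0,\dots,D_k$.

**Step 3:** For each remaining $k$, let $i_k$ be the least $i$ with $x(B(f_k,i))\ge\frac12$. Let $\mathcal B$ consist of all the balls $B(f_k,i_k)$ and $B(t_k,D_k-i_k)$.

**Step 4:** If $\mu=1$, use the greedy algorithm to find a vertex set $Z$ that meets every ball of $\mathcal B$. If $\mu=2$, scan $\mathcal B$ by nondecreasing radius, keep each ball that is disjoint from those already kept, and let $Z$ be the set of their centers.

**Step 5:** Let $z_k$ and $z_k'$ be vertices of $Z$ nearest to $f_k$ and $t_k$, respectively. Output the edge set $F$ of a Steiner forest connecting each $z_k$ to $z_k'$, computed by the 2-approximation algorithm of [1].

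Every remaining pair has $D_k<n$, so the running time is polynomial regardless of $d$ and $b$. For the analysis, fix an optimal solution $F^*$. For each remaining $k$, fix a simple path $P_k$ from $f_k$ to $t_k$ with at most $d_k$ edges outside $F^*$.

**Lemma 4.1.** The vector found in Step 2 satisfies $x(V)\le2\,\mathrm{OPT}/(b+1)$.

*Proof.* Give weight $1/(b+1)$ to each vertex incident with $F^*$. It suffices to check (4.1) for these weights.

The path $P_k$ has at least $D_k+1$ edges. So its first $i+1$ edges and its last $D_k-i$ edges are $D_k+1$ distinct edges, and at least $b+1$ of them lie in $F^*$. Map each edge of the first group to its end nearer to $f_k$ along $P_k$, and each edge of the second group to its end nearer to $t_k$. This map is injective, and its image lies in $B(f_k,i)\cup B(t_k,D_k-1-i)$. That union therefore contains at least $b+1$ vertices incident with $F^*$. □

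**Theorem 4.2.** The output of Algorithm I satisfies $\operatorname{dist}_F(f_k,t_k)\le\mu(d_k+b)$ for all $k$, and
$$|F|\le\Bigl(2+24\,\eta\,\frac{d+b}{b+1}\Bigr)\mathrm{OPT},$$
where $\eta=1+\ln(2r)$ if $\mu=1$, and $\eta=1$ if $\mu=2$.

*Proof.* Constraint (4.1) with $i=D_k$ shows that $0\le i_k\le D_k$. With $i=i_k-1$ it shows that $x(B(t_k,D_k-i_k))\ge\frac12$. Hence every ball of $\mathcal B$ has weight at least $\frac12$.

If $\mu=1$, Lemma 2.3 gives $|Z|\le2\eta\,x(V)$. If $\mu=2$, the same bound follows because the kept balls are disjoint. By Lemma 4.1,
$$|Z|\le\frac{4\eta\,\mathrm{OPT}}{b+1}.\tag{4.2}$$

The center of a ball of radius $i$ in $\mathcal B$ is within $\mu i$ of $Z$. This is immediate for $\mu=1$. For $\mu=2$ it holds because the ball meets a kept ball of radius at most $i$. Therefore
$$\operatorname{dist}(f_k,z_k)+\operatorname{dist}(z_k',t_k)\le\mu D_k.\tag{4.3}$$
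Since $F$ connects $z_k$ to $z_k'$, the distance guarantee follows.

To bound the cost, form an auxiliary graph on $Z$ with the edges $z_kz_k'$, and take a spanning forest of it. For each of its fewer than $|Z|$ edges $z_kz_k'$, add to $F^*$ the missing edges of $P_k$, a shortest path from $z_k$ to $f_k$, and a shortest path from $t_k$ to $z_k'$. By (4.3), each addition has at most $d_k+2D_k\le3(d+b)$ edges. The resulting set connects all pairs of Step 5. Hence
$$|F|\le2\bigl(\mathrm{OPT}+3(d+b)|Z|\bigr),$$
and (4.2) completes the proof. □

With a common source, we can spread the connection cost over $d$ edges of the optimum by choosing walks in place of vertices.

**Algorithm II**

**Input:** A unit network and pairs $(o,t_k)$ with bounds $d_k\le d$, where $d\ge1$.

**Step 1:** Examine all sets of fewer than $d$ edges. If one is feasible, output a smallest feasible one and stop.

**Step 2:** Say that a walk *serves* $k$ if it meets $B(t_k,d_k)$. From the walks with at most $d$ edges, greedily choose a family that serves every $k$.

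**Step 3:** Output the edges of the chosen walks, together with a 2-approximate Steiner tree on $o$ and their first vertices.

**Theorem 4.3.** Algorithm II runs in time $n^{O(d)}$, meets every bound $d_k$, and outputs at most $(23+21\ln r)\,\mathrm{OPT}$ edges.

*Proof.* The running time is clear, and Step 1 is optimal when $\mathrm{OPT}<d$. Assume $\mathrm{OPT}\ge d$. The output is connected, contains $o$ and meets every $B(t_k,d_k)$, so it is feasible.

Apply Lemma 3.1 to an optimal solution to obtain a tree $K$. A closed walk around $K$ splits into at most $\lceil2\,\mathrm{OPT}/d\rceil\le3\,\mathrm{OPT}/d$ walks with at most $d$ edges each, and together they serve every $k$. By Lemma 2.3, Step 2 chooses $m\le3(1+\ln r)\mathrm{OPT}/d$ walks.

Each chosen walk serves some $k$, and $t_k$ is within $d$ of $K$. So the first vertex of the walk is within $3d$ of $K$. The output therefore has at most
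$$dm+2(\mathrm{OPT}+3dm)\le\bigl(2+21(1+\ln r)\bigr)\mathrm{OPT}$$
edges. □

*Proof of Theorem 1.1.* We may assume $r\le n^2$.

For $D<2d$ and arbitrary pairs, use Algorithm I with $\mu=1$ and $b=D-d$. Then $(d+b)/(b+1)\le2d/(D-d+1)$. For $D<2d$ and a common source, use Algorithm II.

For $D\ge2d$, use Algorithm I with $\mu=2$ and $b=\lfloor(D-2d)/2\rfloor$. Then $2(d+b)\le D$ and $(d+b)/(b+1)\le1+2d/(D-2d+1)$.

Theorem 3.3 gives the lower bounds for a common source, and hence also the one for arbitrary pairs with $D\ge2d$. For arbitrary pairs with $D<2d$, Theorem 2.8 applies if $D-d+1\le d/50$, and it includes the all-pairs statement. Otherwise $\Phi<50\ln n$, and Theorem 3.3(i) suffices. □

## 5 Conclusions

Assuming P $\ne$ NP, we have determined the approximability of shortest path improvement on unit networks, up to absolute constants, for every fixed bound $d$ and every fixed relaxed bound $D$. Meeting the bound exactly costs a factor $\Theta(d\log n)$. An excess of $b<d$ divides this factor by $b+1$. The logarithm disappears exactly at $D=2d$, where a factor $\Theta(d)$ remains.

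Our lower bounds treat $d$ as a constant, and we have not determined the best ratio when $d$ grows like a power of $n$. We also leave open whether the $O(\log n)$ ratio for a common source can be attained in time $f(d)\,n^{O(1)}$, and how the all-pairs case behaves as $D$ approaches $2d$.
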